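# Optimal Sparse Quantized Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering becomes cheap when only a few entries of the Gram matrix are kept, and its accuracy depends on which ones. We determine the best accuracy that a given number of entries can buy. For a two-class Gaussian mixture with $n$ points in dimension $p$ and $n/p\to\infty$, we find the exact minimal misclassification rate over all algorithms and all entry-wise sparsifying and quantizing rules. The rules may be randomized and may differ from one entry to the next. The relevant budget is of order $np/\log(n/p)$ entries. The optimum is explicit, is approached in polynomial time, and needs only the signs of almost all retained entries. At large budgets it is given by a single threshold. At small budgets it is given by thresholding against a small set of landmarks, while every rule that spreads its budget evenly over the points fails completely.

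## 1 Introduction

Many clustering methods start from the Gram matrix $\mathbf X^{\sf T}\mathbf X$ of a data matrix $\mathbf X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$. For large $n$ most entries must be discarded, since the number kept governs both storage and the cost of a matrix-vector product. One can subsample the data, erase entries at random (Zarrouk et al., 2020), favor large entries (Achlioptas & McSherry, 2007), or connect each point to a few nearby landmarks (Chen & Cai, 2011).

Liao, Couillet & Mahoney (2020) gave a precise comparison of several such schemes. They computed the error of spectral clustering after one function is applied to every entry, found a phase transition, and tuned three families of sparsifiers and quantizers. This leaves the design question open. Another function, a rule that varies across entries, or a non-spectral algorithm might do much better at the same cost.

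Answering it requires a lower bound against all algorithms. Such bounds are known for rank-one matrices observed through independent noise (Deshpande et al., 2017; Lelarge & Miolane, 2019), including inhomogeneous noise (Behne & Reeves, 2022; Guionnet et al., 2022). They do not apply here. The noise in a Gram matrix has rank at most $p$, and a deterministic quantizer adds no randomness of its own.

The closest results that allow this dependence concern the graph obtained from one fixed threshold. Li & Schramm (2023) analyzed spectral clustering on that graph up to logarithmic factors, and asked for lower bounds that account for the information lost in forming it. Fernandez & Zhu (2026) proved exact recovery when the squared separation is at least logarithmic. Mao & Zhang (2024) found the order of magnitude of the threshold for estimating the inner products. None of these works gives the exact clustering error or optimizes over rules.

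Our main contributions are as follows.

1. We bound the error of every algorithm, for every entry-wise sparsifier, through a system of scalar inequalities (Theorem 1). No regularity of the sparsifier is assumed.
2. We derive the exact optimal trade-off between accuracy and the number of retained entries, and give an efficient scheme that approaches it (Theorem 2). In particular:
   - (a) rules that give all points the same budget have a sharp phase transition, and data-independent masks are useless at this scale (Corollary 1);
   - (b) a single threshold is optimal at large budgets, and landmarks are optimal at small budgets (Corollary 2).

## 2 System model and preliminaries

**Basic setup.** The data are $x_i=v_i\mu+\mathcal N(0,I_p)$, independently, with uniform labels $v_i\in\{\pm1\}$. Put
$$\rho=\|\mu\|^2,\qquad \sigma^2=1+\rho,\qquad \theta=p^{-1/2},\qquad L=\log(n/p),\qquad w_{ij}=\theta\,x_i^{\sf T}x_j .$$
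After a rotation, $x_i=(u_i,z_i)$ with $u_i=\sqrt\rho\,v_i+\mathcal N(0,1)$ and an independent $z_i\sim\mathcal N(0,I_{p-1})$. Throughout, $\xi$ denotes a standard normal variable and $\varphi$ its density.

**Assumption 1.** *The number $\rho>0$ is fixed, $n/p\to\infty$, and $\log n=p^{o(1)}$.*

The ratio $n/p$ may diverge arbitrarily slowly. The results therefore cover the proportional regime $p/n\to c$ followed by $c\to0$.

**Sparsifiers.** A *sparsifier* is a family of measurable functions $f_{ij}$, $i<j$, chosen before seeing the data. They may be randomized, independently across pairs. We observe $Y_{ij}=f_{ij}(w_{ij})$. The sparsifier has *budget* $\beta$ if
$$\sum_{i<j}\mathbb P(Y_{ij}\ne0)\le(\beta+o(1))\,\frac{np}{L}.$$
Retained entries may be stored with unlimited precision. We write
$$\chi_{ij}(w)=\mathbb P(f_{ij}(w)\ne0),\qquad \varepsilon_{ij}=\mathbb E\chi_{ij}(\xi),\qquad \lambda_{ij}=\tfrac1p\,\mathbb E[\xi^2\chi_{ij}(\xi)],$$
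and extend these symmetrically with zero diagonal. The error $\mathrm{Err}(\hat v)$ of an estimator $\hat v(Y)$ is its expected fraction of wrong labels after the better global sign flip.

**A scalar channel.** Suppose that a single $u_i$ is observed as $\sqrt\gamma\,u_i+\xi$. We call $\gamma$ the signal-to-noise ratio (SNR). Let $e(\gamma)$ be the Bayes error for $v_i$, and let $q(\gamma)$ be the second moment of the posterior mean of $u_i$. With $\kappa=\gamma/(1+\gamma)$,
$$e(\gamma)=\tfrac12\operatorname{erfc}\sqrt{\rho\kappa/2},\qquad q(\gamma)=\kappa+\rho-\rho(1-\kappa)^2\exp(-\rho\kappa/2)\,\mathbb E\operatorname{sech}(\sqrt{\rho\kappa}\,\xi).\tag{1}$$
The function $e$ is decreasing and convex. The function $q$ is increasing and strictly concave, with $q(0)=0$, $q'(0)=\sigma^4$ and $q(\infty)=\sigma^2$. These facts are checked in Appendix A.1.

## 3 Main technical results

Our main technical result says that point $k$ is seen no better than through the scalar channel, with each other point $j$ contributing $\lambda_{kj}q_j$ to the SNR. The proof is in Appendix A.5.

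**Theorem 1 (A bound for every sparsifier).** *Under Assumption 1, consider any sequence of sparsifiers with a finite budget. For every $\delta>0$ and all large $n$, there are $q_1,\dots,q_n\in[0,\sigma^2]$ such that, with $\gamma_k=\sum_j\lambda_{kj}q_j$,*
$$q_k\le q(\gamma_k)+\delta\quad\text{for all but at most }\delta n\text{ indices }k,$$
*and every estimator satisfies*
$$\mathrm{Err}(\hat v)\ge\frac1n\sum_k e(\gamma_k)-\delta .$$

The proof studies the row created by one new point, as in work on testing for geometry (Liu et al., 2022; Du et al., 2026). There the aim is to show that the row is nearly independent of the rest of the graph. At our budgets a row can carry order $p$ nats about the nuisance vector $z_0$, and we must isolate the order-one part that concerns $u_0$.

**A row as an exponential tilt.** The *revealing* version of a rule outputs $w$ itself with probability $\chi(w)$, and an erasure $*$ otherwise. Put $g(y)=y1_{|y|\le\log n}$ and $g(*)=0$. A *light row* is a family $\chi_1,\dots,\chi_N$ with $N\le Cn$ and $\sum_j\varepsilon_j\le Cp/L$, in which every $j$ has either $n^{-2}\le\varepsilon_j\le1/4$ or $\chi_j\equiv1$.

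**Proposition 1.** *Take a light row and a set $J\subset[N]$. Let the $y_j$ be independent, distributed as $u_1$ for $j\in J$ and uniform on $\{\pm\sigma\}$ otherwise. Let $Y_j$ be the revealing output on $\theta(ty_j+z_0^{\sf T}z_j)$. Write $\mathsf P_t$ for the law of $(y_J,Z,Y)$, where $Z=(z_1,\dots,z_N)$. Then, uniformly for bounded $t$,*
$$\|\mathsf P_t-\ell_t\,\mathsf P_0\|_{\rm TV}\to0,\qquad \ell_t=\frac{\exp(th(y))}{\mathbb E_y\exp(th(y))},\qquad h(y)=\theta\sum_{j\in J}g(Y_j)y_j .$$

Thus even an observer who knows all the other noise vectors learns about $t$ only through one linear statistic. The proof is in Appendices A.2 and A.3.

**A Gaussian equivalent for a row.** We also need the law of this statistic when its coefficients depend on the other points in an arbitrary way. For a light row, let $g_j$ be possibly randomized functions with
$$|g_j|\le\log n,\qquad \mathbb P(g_j(\xi)\ne0)\le\varepsilon_j,\qquad \mathbb E[\xi g_j(\xi)]=\mathbb E[g_j(\xi)^2]=p\lambda_j .$$
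Let $x_0=(u_0,z_0)$ be a new point, where we also allow $u_0\equiv0$. With $\tau_j=\theta\|z_j\|$ and $G_j(\tau)=\mathbb Eg_j(\tau\xi)$, define $E_j$ by
$$\theta g_j(w_{0j})=\lambda_jx_0^{\sf T}x_j+\theta\,[G_j(\tau_j)+G_j(\tau_0)-G_j(1)]+E_j .\tag{2}$$

**Proposition 2.** *Let $\mathcal X$ be a $\sigma$-field that contains $x_1,\dots,x_N$ and is independent of the new point and of the randomization in its row. Let $a^1,\dots,a^r\in[-C,C]^N$ and $b^1,\dots,b^r\in\mathbb R^{p-1}$ be $\mathcal X$-measurable, with $r$ fixed and $\|b^i\|\le C$. Consider the conditional law, given $\mathcal X$, of*
$$\big(v_0,\ u_0,\ (z_0^{\sf T}b^i)_i,\ (E^{\sf T}a^i)_i\big).$$
*Replacing the $E_j$ by $\mathcal N(0,\lambda_j)$ variables, independent of each other and of everything else, changes this law by $o_{\mathbb P}(1)$ in bounded-Lipschitz distance.*

The decomposition (2) follows the Hermite expansion of Cheng & Singer (2013), and Gaussian equivalence is familiar for random features (Hu & Lu, 2023). Here it holds for rough, sparse functions and for worst-case coefficients. The bracket in (2) corresponds to the non-informative spikes of Liao et al. (2020), and vanishes for odd $g_j$. The proof is in Appendix A.4.

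## 4 Clustering performance of optimal sparsifiers

### 4.1 The optimal trade-off

Split the points into two groups of fractions $\alpha$ and $1-\alpha$. Discard all entries within a group, and apply
$$f(w)=\operatorname{sign}(w)\,1_{|w|>s}\tag{3}$$
between the groups. We parametrize this *two-group design* by the SNRs $\gamma,\gamma'>0$ that the groups are to reach. Its budget, proportions and error are
$$\beta(\gamma,\gamma')=\frac12\Big(\frac{q(\gamma')}{\gamma}+\frac{q(\gamma)}{\gamma'}\Big)^{-1},\qquad \alpha=2\beta(\gamma,\gamma')\frac{q(\gamma')}{\gamma},\qquad e(\gamma,\gamma')=\alpha e(\gamma)+(1-\alpha)e(\gamma').$$
Different designs can be used on disjoint parts of the data. This gives the convex, nonincreasing function
$$\mathcal E(\beta)=\inf\Big\{\sum_it_i\,e(\gamma_i,\gamma_i'):\ \sum_it_i\,\beta(\gamma_i,\gamma_i')\le\beta\Big\},$$
where $(t_i)$ ranges over finite probability vectors. No other scheme does better.

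**Theorem 2 (Optimal sparse quantized clustering).** *Let Assumption 1 hold and let $\beta>0$.*

1. *Every sequence of sparsifiers with budget $\beta$, and every estimator, satisfy $\liminf\mathrm{Err}(\hat v)\ge\mathcal E(\beta)$.*
2. *For every $\delta>0$, there are sparsifiers with budget $\beta$ and a polynomial-time estimator with $\limsup\mathrm{Err}(\hat v)\le\mathcal E(\beta)+\delta$. All but a vanishing fraction of the retained entries are signs produced by (3).*

The proof is in Appendix A.6. Since the lower bound allows unlimited precision, quantizing these entries to one bit costs nothing. That the locations of extreme observations efficiently encode a weak correlation was observed, in distributed estimation, by Hadar & Shayevitz (2019).

### 4.2 Comparison to uniform thresholding, masks and subsampling

Call a sparsifier with budget $\beta$ *balanced* if every point has at most $(2\beta+o(1))p/L$ retained entries in expectation. Applying the same function to all entries is balanced. Let $\gamma_\beta$ be the largest solution of $\gamma=4\beta q(\gamma)$.

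**Corollary 1 (Phase transition of balanced rules).** *Under Assumption 1, a balanced sparsifier has $\liminf\mathrm{Err}(\hat v)\ge e(\gamma_\beta)$ for every estimator. This bound equals $1/2$ exactly when*
$$\beta\le\frac1{4(1+\rho)^2}.\tag{4}$$
*If the retention probabilities $\chi_{ij}$ do not depend on $w$, the error tends to $1/2$ at every finite budget.*

The last statement covers uniform erasure, subsampling, banding and Nyström sampling. The transition (4) agrees with the spectral transition of Liao et al. (2020, Corollary 2). In their notation, letting $c\to0$ with $a_1^2/(c\nu)\to4\beta$ turns their polynomial into $x^2\big((1+x)^2-1/(4\beta)\big)$. In this limit, no other function and no other algorithm improves on the transition of thresholded spectral clustering.

### 4.3 Optimal designs at small and large budgets

**Corollary 2 (Shape of the optimum).** *There are $0<\beta_1\le\beta_2<\infty$, depending on $\rho$, such that*
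$$\mathcal E(\beta)=e\big(2(1+\rho)\beta\big)\quad\text{for }\beta\le\beta_1,\qquad \mathcal E(\beta)=e(\gamma_\beta)\quad\text{for }\beta\ge\beta_2 .$$

The first regime is the limit $\gamma'\to\infty$, in which the second group shrinks to a small set of landmarks. The advantage over guessing is then of order $\sqrt\beta$, with no phase transition. The second regime is approached by one threshold on all pairs, together with a seed of arbitrarily small cost. The change occurs because an entry informs both of its endpoints, but informs each only to the extent that the other is already known.

For example, take $\rho=4$ and $\beta=0.01$. Every balanced rule has limiting error $50\%$, while landmarks give $e(0.1)\approx27\%$. Both corollaries are proved in Appendix A.7.

## 5 Concluding remarks

We have determined the performance-complexity trade-off of entry-wise sparsification for a two-class mixture with many more points than dimensions. Our cost counts entries retained, rather than entries evaluated. The lower bound does not cover rules that inspect norms or several entries at once, such as nearest-neighbor or adaptive rules. Those rules, a fixed ratio $p/n$, and mixtures with more classes are natural next cases.

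## References

- D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Behne, G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*, 2022.
- X. Chen, D. Cai. Large scale spectral clustering with landmark-based representation. *AAAI*, 2011.
- X. Cheng, A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2013.
- Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.
- P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- H. Du, C. Mao, N. Sun, Y. Wu, J. Xu. Sharp detection thresholds for random geometric graphs with polynomial average degrees. arXiv:2610.08517, 2026.
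- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- M. Fernandez V, Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.
- G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.
- A. Guionnet, J. Ko, F. Krzakala, L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918, 2022.
- U. Hadar, O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019.
- P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*, 2023.
- F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X*, 2012.
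- M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*, 2019.
- S. Li, T. Schramm. Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979, 2023.
- Z. Liao, R. Couillet, M. W. Mahoney. Sparse quantized spectral clustering. arXiv, 2020; *ICLR*, 2021.
- S. Liu, S. Mohanty, T. Schramm, E. Yang. Testing thresholds for high-dimensional sparse random geometric graphs. *STOC*, 2022.
- C. Mao, S. Zhang. Impossibility of latent inner product recovery via rate distortion. arXiv:2407.11932, 2024.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- T. Zarrouk, R. Couillet, F. Chatelain, N. Le Bihan. Performance-complexity trade-off in large dimensional statistics. *MLSP*, 2020.

## A Proofs and related discussions

### A.1 Conventions and elementary estimates

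Constants may depend on $\rho$ and on the constants in the hypotheses, but not on $\delta$ within Appendices A.2 and A.3. The notation $\tilde O$ hides powers of $\log n$, so $\tilde O(p^{-c})\to0$ for every $c>0$. *Negligible* means $n^{-\omega(1)}$, and negligible errors are omitted.

Outside a negligible event, $|u_j|\le\log n$ and $|\tau_j-1|\le\theta\log n$ for all $j$. If $m$ and $\tau-1$ are $\tilde O(\theta)$, the density of $m+\tau\xi$ is $(1+o(1))\varphi$ on $[-\log n,\log n]$. Hence retention probabilities equal $(1+o(1))\varepsilon_{ij}$.

Let $0\le\psi\le1$ with $\int\psi\varphi\le\varepsilon\le1$, and put $L_\varepsilon=1+\log(1/\varepsilon)$. Then
$$\int\xi^2\psi\varphi\le2\varepsilon L_\varepsilon,\qquad \int|\xi|^k\psi\varphi\le C_k\varepsilon L_\varepsilon^{k/2},\qquad \int\psi(\cdot+d)\varphi\le C\varepsilon\ \text{ for }|d|\le2L_\varepsilon^{-1/2}.\tag{5}$$
For the first two bounds the extremal $\psi$ is a tail indicator, and Mills' inequality applies. The third is Hölder's inequality, with exponent $L_\varepsilon$ on the Gaussian likelihood ratio.

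Write $L_j=L_{\varepsilon_j}$. Jensen's inequality and $\varepsilon L_\varepsilon^2\le C$ show that a light row has
$$\sum_j\varepsilon_j=o(p),\qquad\sum_j\varepsilon_jL_j=O(p),\qquad\sum_j(\varepsilon_jL_j)^2=o(p).\tag{6}$$
Both in Section 2 and in Proposition 2 we have $p\lambda_j\le\min(1,2\varepsilon_jL_j)$, in the latter case by Cauchy–Schwarz. Jensen's inequality also gives, at budget $\beta$,
$$\sum_{i<j}\lambda_{ij}\le(2\beta+o(1))n.\tag{7}$$

To check (1), rescale the observation to $y=\sqrt\rho\,v+\mathcal N(0,1/\kappa)$. Given $(y,v)$, the variable $u$ is normal with mean $\kappa y+(1-\kappa)\sqrt\rho\,v$ and variance $1-\kappa$. The mean squared error for $v$ at SNR $s=\rho\kappa$ is
$$\mathbb E[1-\tanh(s+\sqrt s\,\xi)]=\exp(-s/2)\,\mathbb E\operatorname{sech}(\sqrt s\,\xi).$$
This gives (1). Since sech has a positive Fourier transform, the last expression is a mixture of decreasing exponentials in $s$. Its product with $(1-\kappa)^2$ is therefore convex and decreasing in $\kappa$, and so is $e$. The stated properties follow because $\kappa$ is increasing and strictly concave in $\gamma$.

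### A.2 Smoothness of a posterior projection

Take a light row and fixed numbers $m_i=\tilde O(\theta)$ and $\tau_i=1+\tilde O(\theta)$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^{p-1}$, and let $Y_i$ be the revealing output on $m_i+\tau_iz_i^{\sf T}\omega$. Put $D=\lceil C_1p/L\rceil$ with $C_1$ large. By Chernoff's bound, the event that more than $D$ entries are retained is negligible.

Fix $j$. Let $S$ be the set of retained indices other than $j$, and let $\mathbb E'$ denote expectation restricted to $\{|S|\le D\}$. Let $\varrho=F\varphi$ be the conditional density of $z_j^{\sf T}\omega$ given $Z$ and $(Y_i)_{i\ne j}$.

**Lemma 1.** *On $\{|S|\le D\}$ this density exists and is $C^3$ almost surely. Fix $\delta\in(0,\frac12)$. For large $n$, uniformly over $0\le\psi\le1$ with $\int\psi\varphi\le\varepsilon$ and $n^{-2}\le\varepsilon\le1$,*
$$\mathbb E'\!\int\psi\Big(|F''|+|\xi F'|+\frac{F'^2}{F}\Big)\varphi\le C\varepsilon\,(\delta^{-1}+\delta L_\varepsilon),\tag{8}$$
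$$\mathbb E'\!\int\psi\,(1+|\xi|)^4\sum_{i\le3}|F^{(i)}|\,\varphi=\tilde O(\varepsilon),\tag{9}$$
$$\mathbb E'\!\int\frac{\varrho'^2+\varrho''^2}{\varphi}\le C.\tag{10}$$

*Proof.* The starting point is the two-sample method for random projections (Diaconis & Freedman, 1984).

*Step 1: the posterior.* Condition on $\mathcal A=(S,(z_i,Y_i)_{i\in S})$. Then $\omega=c+s\omega_\perp$, where $c$ is the known projection of $\omega$ on the span of $(z_i)_{i\in S}$ and $s^2=1-\|c\|^2$. The vector $\omega_\perp$ is uniform on the unit sphere of the orthogonal complement.

For a fixed set of $d\le D$ indices, the squared distance from $\omega$ to their span has law $\mathrm{Beta}(\frac{p-1-d}2,\frac d2)$. Its moment of order $-k$, for $k=\lfloor p/4\rfloor$, is
$$\prod_{i\le k}\frac{p-1-2i}{p-1-d-2i}\le2^k .$$
There are at most $\exp(CDL)\le\exp(C'p)$ such sets. Summing over them and applying Jensen's inequality gives $\mathbb E's^{-6}\le C$.

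Given $(\mathcal A,\omega)$, the erased vectors $z_i$, $i\neq j$, have joint density at most $\prod_i(1-2\varepsilon_i)^{-1}\le\exp(D)$ with respect to Gaussian measure. Let $\pi$ be the posterior of $\omega_\perp$ given $(z_i,Y_i)_{i\ne j}$, and let $R$ be the inner product of two independent samples from $\pi$. One sample may be taken to be the true $\omega_\perp$. Under the dominating Gaussian measure it is independent of the other. The spherical cap bound then gives
$$\mathbb P(|R|>t\mid\mathcal A)\le\exp(D)\,(1-t^2)^{p/4}.$$
Hence, given $\mathcal A$, we have $\mathbb ER^{2k}\le(CD/p)^k$ for $k\le D$, and $\mathbb E(1-|R|)^{-12}\le C$.

*Step 2: Hermite expansion.* Let $P_l$ be the orthonormal Hermite polynomials, and put $c_l=\int P_l(z_j^{\sf T}\omega_\perp)\,d\pi$. Given $\mathcal A$, we have $\mathbb Ec_l^2=\mathbb ER^l$. Two applications of Cauchy–Schwarz give, for $0\le k\le D$,
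$$\sum_{l\ge k}(l+1)^{3/2}\,\mathbb E|c_l|\le C\Big((k+1)^5\,\mathbb E\frac{|R|^k}{(1-|R|)^6}\Big)^{1/2}\le C\vartheta^k,\tag{11}$$
where $\vartheta=(CD/p)^{1/4}\to0$.

Recall that $P_l'=\sqrt l\,P_{l-1}$, and recall Cramér's inequality $|P_l(y)|\le C\exp(y^2/4)$. It follows that $z_j^{\sf T}\omega_\perp$ has density $H\varphi$ under $\pi$, where $H=\sum_lc_lP_l$ is $C^3$. Moreover $\mathbb E|H^{(i)}(y)|\le C\exp(y^2/4)$ for $i\le3$.

We improve this for $|y|\le\sqrt D/4$ by using $H\ge0$ and $\mathbb EH\equiv1$. Put $T=2|y|+2$ and cut the series at $k=\lceil\delta T^2\rceil$. By (11), at each point of $[-T,T]$ the tail and its first three derivatives have $L^1$ norm at most $C\vartheta^k\exp(T^2/4)\le C$.

The head is therefore a polynomial of degree at most $\delta T^2$ whose values on $[-T,T]$ have bounded $L^1$ norm. Bernstein's inequality says that a polynomial of degree $d$, bounded by $1$ on $[-T,T]$, has $i$-th derivative at most $(Cd/T)^i$ on $[-T/2,T/2]$ for $i\le3$. It extends to $L^1$-valued polynomials by duality. Thus, for all $y$ and $i\le3$,
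$$\mathbb E\big[|H^{(i)}(y)|\,\big|\,\mathcal A\big]\le C(1+\delta|y|)^i+C\exp(y^2/4)\,1_{|y|>\sqrt D/4}.$$

*Step 3: restoring the center.* Given $\mathcal A$, the variable $b=z_j^{\sf T}c\sim\mathcal N(0,1-s^2)$ is independent of $H$. We have
$$F(\xi)=H(y)\,\frac{\varphi(y)}{s\varphi(\xi)},\qquad y=\frac{\xi-b}s .$$
Put $\tilde y=y-s\xi$. The second factor has logarithmic derivative $-\tilde y/s$ in $\xi$, and $d\tilde y/d\xi=s^{-1}-s$. By Bayes' formula, weighting the law of $b$ by that factor makes $\tilde y$ an $\mathcal N(0,1-s^2)$ variable. Differentiating and using $\mathbb E's^{-3}\le C$ gives
$$\mathbb E'|F^{(i)}(\xi)|\le C(1+\delta|\xi|)^i+\mathcal R(\xi),\qquad i\le3,\tag{12}$$
where
$$\mathcal R(\xi)=C\,\mathbb E'\big[s^{-3}(1+|\tilde y|)^3\exp(y^2/4)\,1_{|y|>\sqrt D/4}\big],\qquad y=s\xi+\tilde y .$$
If $\xi$ is standard normal, so is $y$. Hölder's inequality then gives $\int(1+|\xi|)^4\mathcal R\varphi\le\exp(-cD)$, which is negligible. With (5), this proves (9) and bounds the first two terms in (8).

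*Step 4: the remaining bounds.* For a nonnegative $C^2$ function $F$ and $d>0$, we have Glaeser's (1963) inequality
$$\frac{F'(\xi)^2}{F(\xi)}\le\frac{2|F'(\xi)|}{d}+2\sup_{|\xi'-\xi|\le d}|F''(\xi')|.\tag{13}$$
It follows by optimizing $|F'|\le F/t+\frac t2\sup|F''|$ over $0<t\le d$. Take $d=(1+\delta|\xi|)^{-1}$, and bound the supremum by $|F''(\xi)|+\int_{\xi-d}^{\xi+d}|F'''|$. By (12), the expectation of the right side of (13) is at most $C(1+\delta|\xi|)^2$, plus terms with negligible integral against $\varphi$. This completes (8).

For (10), expand $\varrho/\varphi$ itself in Hermite polynomials. Parseval's identity bounds the left side by $C\,\mathbb E'(1-|\omega^{\sf T}\omega'|)^{-3}$, where $\omega,\omega'$ are two posterior samples. Since $1-|\omega^{\sf T}\omega'|\ge s^2(1-|R|)$, Step 1 applies. ∎

### A.3 Proof of Proposition 1

We may condition the $y_j$ to lie in $[-\log n,\log n]$. Condition also on a typical $\tau=\theta\|z_0\|$, and put $m_j=\theta ty_j$. The row then has the form treated in Lemma 1.

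*Step 1: the score is nearly local.* Let $\mathsf s_j$ be the derivative in $m_j$ of the log-likelihood of $Y$ given $(Z,m,\tau)$. We claim that
$$\sum_j\mathbb E'\big(\mathsf s_j-g(Y_j)\big)^2=o(p).\tag{14}$$

If $Y_j=m_j+\tau\xi$ is retained, then $\mathsf s_j=(\xi-F'(\xi)/F(\xi))/\tau$. Also $\xi/\tau-g(Y_j)=\tilde O(\theta)$ unless $|Y_j|>\log n$. By (8), retained outcomes contribute at most $C\varepsilon_j(\delta^{-1}+\delta L_j)$.

Let $\Pi(m)=\int\chi_j(m+\tau\xi)\varrho(\xi)\,d\xi$. An erasure contributes $\mathbb E'[\Pi'^2/(1-\Pi)]$, evaluated at $m_j$. We split according to the size of $\Pi$.

- On $\{\Pi\le\delta\}$, Cauchy–Schwarz bounds the contribution by $2\delta\,\mathbb E'[\mathsf s_j^2;Y_j\ne*]\le C\varepsilon_j(1+\delta L_j)$.
- The event $\{\Pi>\delta\}$ has probability at most $2\varepsilon_j/\delta$. Apply (13) to $1-\Pi$ with $d=L_j^{-1/2}$. On that interval, (5) gives $|\Pi^{(i)}|\le C\sqrt{\varepsilon_j}\,(\int(\varrho^{(i)})^2/\varphi)^{1/2}$ for $i=1,2$. By (10), $\Pi'^2/(1-\Pi)$ has $L^2$ norm at most $C\sqrt{\varepsilon_jL_j}$. This event therefore contributes at most $C\varepsilon_j\sqrt{L_j/\delta}$.

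So the $j$-th term of (14) is at most $C\varepsilon_j(\delta^{-2}+\delta L_j)$. Sum using (6), then let $\delta\to0$.

*Step 2: the posterior of $y_J$.* The density of $u_1$ is proportional to $\exp(-u^2/2)\cosh(\sqrt\rho\,u)$. The function $\log\cosh(\sqrt\rho\,u)$ differs by a bounded amount from $\sqrt{\rho(u^2+4\rho)}$, whose second derivative is at most $1/2$. Every linear tilt of this density, restricted to an interval, is thus a bounded perturbation of a strongly log-concave density.

By the Bakry–Émery and Holley–Stroock criteria and tensorization (Bakry et al., 2014), any product $\mathsf Q$ of such laws satisfies the logarithmic Sobolev inequality
$$\mathrm{KL}(\mathsf Q'\|\mathsf Q)\le C\,\mathbb E_{\mathsf Q'}\|\nabla\log(d\mathsf Q'/d\mathsf Q)\|^2 .$$
Take $\mathsf Q$ to be the prior of $y_J$ tilted by $\ell_t$. Take $\mathsf Q'$ to be its posterior given $(Y,Z,\tau,y_{J^c})$, for $Y$ with at most $D$ retained entries. The likelihood is nonnegative and $C^2$ in each coordinate, for almost all values of the others. Its square root is then locally Lipschitz by (13), so the inequality applies.

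The $j$-th component of the gradient is $\theta t(\mathsf s_j-g(Y_j))$. By (14), the expected divergence tends to zero. Pinsker's inequality shows that, up to $o(1)$ in total variation, $y_J$ given $(Y,Z)$ has law $\mathsf Q$.

*Step 3: the law of $(Y,Z)$.* It remains to show that this law is asymptotically independent of $t$. The $m_j$ are independent and centered, with common variance $V=\theta^2t^2\sigma^2$. Put $\bar\tau^2=\tau^2+V$. Replace the inputs $m_j+\tau z_j^{\sf T}\omega$ by $\bar\tau z_j^{\sf T}\omega$, one index at a time.

At step $j$, condition on $Z$, the other shifts and the other outputs. By Taylor's formula, the two input densities differ at $w=\tau\xi$ by
$$\frac V{2\tau^3}\big(\varrho''+(\xi\varrho)'\big)=\frac V{2\tau^3}(F''-\xi F')\varphi,$$
plus remainders of third order in $m_j$ and second order in $V$. The total variation distance between the outputs is at most the integral of $\chi_j$ against the absolute difference. By (8) and (9), its expectation is at most
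$$C\theta^2\varepsilon_j(\delta^{-1}+\delta L_j)+\tilde O(\theta^3\varepsilon_j).$$
The sum over $j$ tends to zero by (6), since $\delta$ is arbitrary.

Finally, $p\tau^2$ is chi-squared with $p-1$ degrees of freedom. Adding the constant $pV$ changes its law by $o(1)$ in total variation. ∎

### A.4 Proof of Proposition 2

By characteristic functions, it suffices to treat one bounded $a$, one bounded $b$ and one bounded function $\psi$. With $V=\sum_j\lambda_ja_j^2$, we must show that
$$\Delta=\mathbb E\Big[\psi(v_0,u_0)\exp(\mathrm iz_0^{\sf T}b)\big(\exp(\mathrm iE^{\sf T}a)-\exp(-V/2)\big)\,\Big|\,\mathcal X\Big]\to0\quad\text{in }L^1 .$$

*Step 1: an entropy bound.* Round $a$ to a grid of mesh $n^{-2}$. Let $U$ record $b$, $V$ and the phase of $\Delta$ to the same precision, so that its entropy is $\tilde O(p)$. Order the indices so that $\varepsilon_j$ is nonincreasing, and put $\omega_j=z_j/\|z_j\|$.

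Let $\mathcal F_{j-1}$ be generated by $U$, the new point and its label, all $(u_i,\tau_i)$, the coefficients $a_1,\dots,a_j$, and the directions and randomizations of entries $1,\dots,j-1$. The law $\pi_j$ of $\omega_j$ given $\mathcal F_{j-1}$ does not depend on the new point. Let $K_j$ be its relative entropy with respect to the uniform law.

By the chain rule, $\sum_{i\le j}\mathbb EK_i$ is at most the entropy of $(U,a_1,\dots,a_j)$, which is $\tilde O(p+j)$. Summation by parts gives
$$\sum_j\varepsilon_j\,\mathbb E(K_j+1)=\tilde O(p).\tag{15}$$

*Step 2: conditional moments.* Decompose $\pi_j$ into uniform laws on the level sets $\{\text{density}>t\}$. A level set of measure $\exp(-K)$ receives weight $\exp(-K)\,dt$. The inequality $x\log(1/x)\le2x\log(1+t)+(1+t)^{-2}$ shows that the average of $K$ is at most $2K_j+3$.

Let $\omega,\omega'$ be independent and uniform on a set of measure $\exp(-K)$. On the sphere, linear forms are sub-Gaussian and traceless quadratic forms are sub-exponential. Hence
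$$\|\mathbb E\omega\|\le C\sqrt{\tfrac{K+1}p},\qquad \Big\|\mathbb E\omega\omega^{\sf T}-\tfrac{I}{p-1}\Big\|_F\le C\tfrac{K+1}p,\qquad \mathbb P(|\omega^{\sf T}\omega'|>t)\le\exp(K-pt^2/4).\tag{16}$$

Put $m=\theta u_0u_j$, so that $w_{0j}=m+\tau_j\omega_j^{\sf T}z_0$. Let $\hat g_l$ be the Hermite coefficients of $\xi\mapsto g_j(m+\tau_j\xi)$, averaged over the randomization. Hölder's inequality and the hypercontractive bound $\|P_l\|_r\le r^{l/2}$, with $r=\log n$, give $|\hat g_l|\le\tilde O(\varepsilon_j)(\log n)^{l/2}$.

For $k\in\{1,3\}$, we claim that
$$\mathbb E_{z_0}\Big|\sum_{l\ge k}\hat g_l\,\mathbb E_\omega P_l(\omega^{\sf T}z_0)\Big|\le\tilde O(\varepsilon_j)\Big(\frac{K+1}p\Big)^{k/4}.\tag{17}$$
The second moment of this sum is $\sum_{l\ge k}\hat g_l^2\,\mathbb E(\omega^{\sf T}\omega')^l$. Except with probability $n^{-4}$, the overlap is at most $t=C\sqrt{(K+\log n)/p}$ in absolute value. If $t\le1/(2\log n)$, summing a geometric series gives (17). Otherwise the trivial $L^1$ bound $\tilde O(\varepsilon_j)$ suffices.

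For the lower degrees, differentiate the Gaussian density in $(m,\tau_j)$:
$$\hat g_0=G_j(\tau_j)+p\lambda_jm+\tilde O(\varepsilon_j\theta^2),\qquad \hat g_1=p\lambda_j\tau_j+\tilde O(\varepsilon_j\theta),\qquad \sqrt2\,\hat g_2=G_j'(1)+\tilde O(\varepsilon_j\theta).$$
By (16), $\mathbb E_\omega P_2(\omega^{\sf T}z_0)=(\tau_0^2-1)/\sqrt2+O_{L^2}((K+1)/p)$. Thus degrees $0$, $1$ and $2$ reproduce the terms subtracted in (2), with $L^1$ error $\theta\,\tilde O(\varepsilon_j)(K+1)/p$.

Combine this with (15) and with (17) for $k=3$. Then apply (17) with $k=1$ to $g_j^2$. We obtain
$$\sum_j\mathbb E\big|\mathbb E[E_j\mid\mathcal F_{j-1}]\big|=\tilde O(p^{-1/4}),\qquad \sum_j\mathbb E\big|\theta^2\,\mathbb E[g_j(w_{0j})^2\mid\mathcal F_{j-1}]-\lambda_j\big|=\tilde O(p^{-1/4}).$$

*Step 3: the martingale.* By (6), the terms subtracted in (2) have total second moment $o(1)$. Hence $E^{\sf T}a$ differs by $o_{\mathbb P}(1)$ from the martingale
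$$M=\theta\sum_ja_j\big(g_j(w_{0j})-\mathbb E[g_j(w_{0j})\mid\mathcal F_{j-1}]\big).$$
Its increments are $\tilde O(\theta)$. Its predictable variation is within $o_{\mathbb P}(1)$ of the bounded value of $V$ recorded in $U$.

Under these two conditions, the martingale central limit theorem (Hall & Heyde, 1980, Chapter 3), applied conditionally on $\mathcal F_0$, gives $\mathbb E[\exp(\mathrm iM)\mid\mathcal F_0]-\exp(-V/2)\to0$ in $L^1$. The new point, $b$ and the phase of $\Delta$ are $\mathcal F_0$-measurable up to rounding. Therefore $\mathbb E|\Delta|\to0$. ∎

### A.5 Proof of Theorem 1

Pass to the revealing version of each rule. Raise $\chi_{ij}$ to at least $n^{-2}$, and then to $1$ if $\varepsilon_{ij}>1/4$. The original observations can be simulated from the new ones.

By Markov's inequality, all but $\delta n/2$ rows are light, with a constant depending on $\delta$. In a light row, the changes above alter $\sum_j\lambda_{kj}$ by $o(1)$.

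Propositions 1 and 2 hold for all fixed values of their constants, and hence also when those constants grow slowly enough. Let $T\to\infty$ slowly enough for this purpose.

*Step 1: side information.* Draw $\nu$ uniformly from $[0,T]$ and $\zeta$ uniformly from $[0,\theta]$. For every light index $k$, create an independent $\mathrm{Poisson}(\nu)$ number of *ghosts* of type $k$, each with its own Gaussian vector $z$. The real point $j$ has type $j$.

Points of types $k\ne j$ are joined through the rule $\chi_{kj}$, and points of the same type are not joined. The input is $\theta(z^{\sf T}z_j\pm\sigma u_j)$ between a ghost and the real point $j$, and $\theta(z^{\sf T}z'\pm\sigma^2)$ between two ghosts. All these signs are independent, uniform and hidden.

Let $\mathcal S$ consist of:

- $\nu$, $\zeta$, the numbers of ghosts, and all outputs;
- independent observations $\sqrt\zeta\,u_j+\mathcal N(0,1)$;
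- each label $v_j$, revealed independently with probability $n^{-1/2}$.

Define $\hat u_j=\mathbb E[u_j\mid\mathcal S]$ and $q_j=\mathbb E\hat u_j^2$. The revealed labels select the better global sign of any $\hat v(Y)$, at a cost $o(1)$. So $\mathrm{Err}(\hat v)$ is at least the average Bayes error for the $v_k$ given $\mathcal S$, minus $o(1)$.

*Step 2: a new point.* Fix a light $k$, and write $\lambda_j=\lambda_{kj}$ and $\lambda=\sum_j\lambda_j$. Add a point $0$ of type $k$, with row $Y_0$. Given the ghost counts, this row is light with constant $O(T^2)$, with probability tending to one.

We compare three laws. Under $\mathsf P$ the new point is real. Under $\mathsf P_{\rm gh}$ it is a ghost. Under $\mathsf P_0$ its inputs are just $\theta z_0^{\sf T}z$, and $(v_0,u_0)$ is independent of everything. In all three cases, $\mathcal S$ is generated from the old points in the same way.

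Apply Proposition 1 with $J$ the set of real neighbors. Taking $t=u_0$ gives $\|\mathsf P-\ell_{u_0}\mathsf P_0\|_{\rm TV}\to0$.

For a ghost, take $t=\sigma$ and $y_j=\pm u_j$. Averaging $\ell_\sigma$ over the signs gives $\prod_j\cosh(\sigma\theta g(Y_{0j})u_j)$ divided by its mean over $u$. This ratio tends to $1$ in probability by the law of large numbers, and it has mean $1$. Hence $\|\mathsf P_{\rm gh}-\mathsf P_0\|_{\rm TV}\to0$ for the law of $(u,\mathcal S,Y_0)$.

*Step 3: two consequences of the side information.* Both are instances of pinning (Montanari, 2008; El Alaoui & Montanari, 2022).

Let $a_j$ be an odd rounding of $u_j$ with at most $T$ values in $[-T,T]$ and $\mathbb E(a_j-u_j)^2\to0$. For fixed $\nu$ we have $I(a;\mathcal S)\le n\log T$. Differentiating the Poisson weights gives
$$\frac{d}{d\nu}I(a;\mathcal S)=\sum_{k\text{ light}}I_{\mathsf P_{\rm gh}}(a;Y_0\mid\mathcal S).$$
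After averaging over $\nu$, all but $o(n)$ of these terms are $o(1)$. From now on $k$ is such an index. By Pinsker's inequality and Step 2,
$$\text{under }\mathsf P_0,\ a\text{ and }Y_0\text{ are independent given }\mathcal S,\text{ up to }o(1)\text{ in total variation.}\tag{18}$$

Next, the Gaussian observations satisfy the identity
$$-\frac{d}{d\zeta}\,\mathbb E\operatorname{Var}(u_j\mid\mathcal S)=\sum_i\mathbb E\operatorname{Cov}(u_i,u_j\mid\mathcal S)^2 .$$
After averaging over $\zeta$, the right side is at most $\sigma^2\sqrt p$. Since $\lambda_i\le1/p$, it follows that $\sum_{i,j}\lambda_i\lambda_j\,\mathbb E\operatorname{Cov}(u_i,u_j\mid\mathcal S)^2\to0$.

Let $a^1,a^2,\dots$ be roundings of independent samples from the posterior of $u$ given $\mathcal S$. Each has the same unconditional law as $a$. The last estimate and the law of large numbers give, in probability,
$$\sum_j\lambda_ja^1_ja^2_j-Q\to0,\qquad\sum_j\lambda_j(a_j^1)^2-\lambda\sigma^2\to0,\qquad Q:=\sum_j\lambda_j\hat u_j^2 .\tag{19}$$
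Note that $\mathbb EQ=\gamma_k$.

*Step 4: the fields of posterior samples.* Work under $\mathsf P_0$. By (2),
$$h(a^i)=E^{\sf T}a^i+z_0^{\sf T}b^i+c^i+\theta\sum_j\big(G_j(\tau_0)-G_j(1)\big)a_j^i,$$
where $b^i=\sum_j\lambda_ja_j^iz_j$ and $c^i=\theta\sum_jG_j(\tau_j)a_j^i$.

The last sum tends to zero by (6), because $a^i$ has independent centered coordinates and is independent of $\tau_0$. The Gaussian matrix with columns $\sqrt{\lambda_j}\,z_j$ has norm $O_{\mathbb P}(1)$, so $\|b^i\|=O_{\mathbb P}(1)$. Proposition 2 and (19) now give, for every fixed $t$,
$$\mathbb E\cos(th(a^1))=\exp(-t^2\lambda\sigma^2/2)\ \mathbb E\big[\cos(tc^1)\exp(-t^2\|b^1\|^2/2)\big]+o(1).$$

On the other hand, (18) shows that $(a^1,Y_0)$ has asymptotically the law of $(a,Y_0)$. Under $\mathsf P_0$, the vectors $a$ and $Y_0$ are independent. The ordinary central limit theorem then shows that the left side equals $\exp(-t^2\lambda\sigma^2/2)+o(1)$. Comparing the two expressions forces $b^1\to0$ and $c^1\to0$ in probability.

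Apply Proposition 2 again, jointly to finitely many samples. Given $Q$, the fields $h(a^i)$ are asymptotically distributed as
$$\sqrt Q\,\xi_0+\sqrt{(\lambda\sigma^2-Q)_+}\ \xi_i,\tag{20}$$
with independent standard normal $\xi_0,\xi_1,\dots$.

*Step 5: the limiting experiment.* Pass to a subsequence along which $\lambda$ and the law of $Q$ converge. Under $\mathsf P_0$,
$$\ell_{u_0}-\exp\big(u_0h(a)-\lambda\sigma^2u_0^2/2\big)\to0$$
in probability. Both $\ell_{u_0}$ and its limit in law have mean one, so $\ell_{u_0}$ is uniformly integrable. We may therefore replace it by the exponential capped at a large constant, with arbitrarily small $L^1$ error.

By (18), the density of $(v_0,u_0,\mathcal S,Y_0)$ with respect to $\mathsf P_0$ is then approximated in $L^1$ by the average of this capped function over finitely many posterior samples. The Bayes risk for a bounded loss is Lipschitz in that density.

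Use (20), and let first the number of samples and then the cap tend to infinity. The limiting density is $\exp(u_0\sqrt Q\,\xi_0-Qu_0^2/2)$. This is the scalar channel of Section 2 with known SNR $Q$. Squared loss is covered by truncation, since $u_0$ has Gaussian tails.

By concavity of $q$,
$$\mathbb E\big(\mathbb E[u_0\mid\mathcal S,Y_0]\big)^2\le\mathbb Eq(Q)+o(1)\le q(\gamma_k)+o(1).$$
By convexity of $e$, the Bayes error for $v_0$ is at least $e(\gamma_k)-o(1)$. These bounds are uniform in $k$, because the argument applies to any sequence of admissible indices.

*Step 6: back to point $k$.* Give point $0$ its own Gaussian observation and its own chance of a revealed label. This changes the risks by $o(1)$. In the enlarged experiment the points $0$ and $k$ are exchangeable, so the bounds of Step 5 hold for $k$. They remain valid for the less informative observation $\mathcal S$. Averaging over $k$ proves the theorem. ∎

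### A.6 Proof of Theorem 2

**Lower bound.** Take a supporting line $\beta'\mapsto A-2M\beta'$ of $\mathcal E$ at $\beta$. Here $M\ge0$ and $A\le1/2$. Put $W(\gamma)=(A-e(\gamma))/\gamma$. The statement that every two-group design lies above this line is equivalent to
$$W(\gamma)q(\gamma')+W(\gamma')q(\gamma)\le M\qquad\text{for all }\gamma,\gamma'>0.\tag{21}$$
Letting $\gamma'\to\infty$ also gives $\sigma^2W(\gamma)\le M$.

Take the $q_k$ from Theorem 1, and let $B$ be the exceptional set. Repeatedly replace $q_k$ by $\sigma^2$ for $k\in B$, and by $q(\sum_j\lambda_{kj}q_j)+\delta$ otherwise. The iterates increase to a fixed point $\bar q$ with positive coordinates. Put $\bar\gamma_k=\sum_j\lambda_{kj}\bar q_j\ge\gamma_k$.

An index with $\bar\gamma_k=0$ has all its weights equal to zero, and satisfies $A-e(0)\le0$. Hence
$$\sum_{k\notin B}\big(A-e(\gamma_k)\big)\le\sum_{k\notin B,\ \bar\gamma_k>0}W(\bar\gamma_k)\sum_j\lambda_{kj}\bar q_j\le M(1+2\delta)\sum_{k<j}\lambda_{kj}.$$
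In the last step we grouped the two terms of each pair and used (21), or its limit when one endpoint is in $B$. By (7),
$$\mathrm{Err}(\hat v)\ge A-2M\beta-O(\delta)-o(1).$$
Letting $\delta\to0$ proves part 1.

**Construction.** Since $\mathcal E$ is continuous, it suffices to approach the budget and error of one two-group design. Finitely many designs can then run on disjoint parts of the data and share one seed. The idea of a seed comes from spatial coupling (Krzakala et al., 2012).

Set aside two anchor sets $I_1,I_2$ of $p$ points each, and a seed $I_0$ of $n_0=\lfloor n/L^2\rfloor$ points. Keep all entries between distinct sets among these three exactly. This costs $2pn_0+p^2=o(np/L)$ entries, and almost surely determines
$$\mathbf X_{I_0}^{\sf T}\mathbf X_{I_0}=(\mathbf X_{I_0}^{\sf T}\mathbf X_{I_2})(\mathbf X_{I_1}^{\sf T}\mathbf X_{I_2})^{-1}(\mathbf X_{I_1}^{\sf T}\mathbf X_{I_0}).$$
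Because $n_0/p\to\infty$, the sample covariance of the seed converges in operator norm to $I+\mu\mu^{\sf T}$. The first principal component therefore estimates $(u_j)_{j\in I_0}$ with vanishing mean squared error, up to one sign. All later steps are odd in these estimates, so we may assume this sign is correct.

To give a pair the weight $\lambda$, apply (3) with $s$ defined by
$$\big(\mathbb E[|\xi|1_{|\xi|>s}]\big)^2\big/\,\mathbb P(|\xi|>s)=p\lambda .$$
The decoder rescales the output to $g=\mathbb E\big[|\xi|\,\big|\,|\xi|>s\big]f$, which satisfies the hypotheses of Proposition 2 with $G\equiv0$. If $\log(1/(p\lambda))\sim L$, the retention probability is $(1+o(1))p\lambda/(2L)$.

Join every remaining point to every seed point with weight $\delta_0/n_0$, for a small $\delta_0>0$. Split the remaining points in proportions $\alpha$ and $1-\alpha$. Join the two groups with weight $\Lambda/n$, where
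$$\gamma=\Lambda(1-\alpha)q(\gamma'),\qquad \gamma'=\Lambda\alpha q(\gamma).\tag{22}$$
The definition of $\alpha$ makes these equations consistent. The budget is $\frac12(\Lambda\alpha(1-\alpha)+\delta_0)=\beta(\gamma,\gamma')+\delta_0/2$.

**Decoding.** Suppose a set of points carries bounded values $a_j$ computed without using $x_k$. Suppose these points are joined to $k$ with equal weights of total $\lambda$. Assume that the averages of $a_ju_j$, $a_j^2$ and $a_jz_j$ converge in probability to $m_1$, $m_2$ and $0$, the last in norm. By Proposition 2, the field
$$h_k=\theta\sum_jg(w_{kj})a_j$$
has conditional limit law $\lambda m_1u_k+\sqrt{\lambda m_2}\,\xi$. This is a scalar channel with SNR $\lambda m_1^2/m_2$.

Let $a_k$ be the posterior mean of $u_k$ in that channel, clipped at a large constant. Proposition 2 also shows that $h_k$ is asymptotically independent of $z_k^{\sf T}b$, for any unit vector $b$ determined by the other points. So the conditional mean of $a_kz_k$ tends to zero in norm.

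Now update order $n$ new points from the same values. They are conditionally independent, so the averages of $a_ku_k$ and $a_k^2$ converge to their scalar-channel values. The average of $a_kz_k$ tends to zero, since its conditional variance is $O(p/n)$. The hypotheses on the values are thus reproduced.

We apply this recursively. At depth $0$, each point of a set $I$ is updated from the clipped seed estimates. At depth $r$, split $I$ into $N_0$ folds, equally within each group. Update each fold from the depth $r-1$ procedure run on the rest of $I$. Induction gives the limiting SNRs of both groups at every fixed depth.

As $N_0$ and the clipping level grow, these SNRs approach the $r$-th iterate of the right side of (22), started from $(\delta_0\sigma^2,\delta_0\sigma^2)$. Strict concavity gives $q(cx)>cq(x)$ for $0<c<1$ and $x>0$. Hence the lower limit of the iterates is at least $(\gamma,\gamma')$.

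Choose $r$ large, then $N_0$ and the clipping level large, and output $\operatorname{sign}(h_k)$. The limiting error exceeds $e(\gamma,\gamma')$ by an arbitrarily small amount. After processing the seed, the algorithm makes a bounded number of passes over the retained entries. ∎

### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* For a balanced rule, (5) and Jensen's inequality give $\sum_k\lambda_{kj}\le4\beta+o(1)$ for every $j$. Let $\bar q$ and $\bar\gamma$ be the averages of the $q_k$ and $\gamma_k$ in Theorem 1. Then $\bar\gamma\le4\beta\bar q+o(1)$, and concavity gives $\bar q\le q(\bar\gamma)+O(\delta)$.

Letting $n\to\infty$ and then $\delta\to0$ yields $\limsup\bar\gamma\le\gamma_\beta$. Convexity of $e$ gives the error bound. By strict concavity, $\gamma_\beta=0$ exactly when $4\beta q'(0)\le1$, which is (4).

For a data-independent mask, $\lambda_{ij}=\varepsilon_{ij}/p$. Hence $\bar\gamma=O(1/L)\to0$. ∎

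*Corollary 2, small budgets.* Put $\gamma_0=2\sigma^2\beta$, $W_0=-e'(\gamma_0)$ and $A=e(\gamma_0)+\gamma_0W_0$. Convexity gives $A\le1/2$ and $W\le W_0$. Also $W_0\to\infty$ as $\beta\to0$.

We check (21) with $M=\sigma^2W_0$, assuming $\gamma\le\gamma'$. It is immediate if $q(\gamma')\le\sigma^2/2$. Otherwise $\gamma'$ is bounded below, and for small $\beta$,
$$W(\gamma')q(\gamma)\le\frac{\sigma^2}{2\gamma'}\le\frac{W_0}{1+\gamma'}\le W_0\big(\sigma^2-q(\gamma')\big),$$
where the last step uses (1). This gives (21), so $\mathcal E(\beta)\ge A-2M\beta=e(\gamma_0)$. The designs $(\gamma_0,\gamma')$ with $\gamma'\to\infty$ give equality.

*Corollary 2, large budgets.* Use the variable $t=1/\gamma$. Both $e$ and $q$ are smooth at $t=0$, and $c_0=\frac{de}{dt}(0)>0$. Take $A$ slightly above $e(\infty)$. Then $W=t(A-e)$ is nonnegative exactly on an interval $[0,t_A]$, and $t_A\to0$ as $A\downarrow e(\infty)$.

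The left side of (21) has a positive maximum $M$. It is attained in $[0,t_A]^2$, because lowering a coordinate that exceeds $t_A$ to $t_A$ cannot decrease a positive value. On this square, the Hessian tends uniformly to $-2c_0\sigma^2I_2$. The function is symmetric, so its maximizer is unique and lies on the diagonal.

The corresponding design $(\gamma,\gamma)$ lies on a line that is below all designs, and is therefore optimal. Its budget $\gamma/(4q(\gamma))$ depends continuously on $A$ and tends to infinity as $A\downarrow e(\infty)$. This covers all large $\beta$. The decoding argument of Appendix A.6 applies unchanged to a single group with weight $4\beta/n$ on every pair, so one threshold together with a seed approaches this error. ∎
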